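# Correcting a Gaussian Proposal Costs KL$^{3/2}$ Weight Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of the importance weight are needed to turn a Gaussian proposal on $\mathbb R^d$ into a sample from the target. We assume that the log-weight has bounded Hessian, that the target satisfies a log-Sobolev inequality, and that the Kullback–Leibler divergence between the two distributions is at most $H$. Importance resampling needs about $e^H$ evaluations, and we show that Ex$^2$MCMC with dependent proposals can need a power of $d$. We construct a sampler that reaches total variation error $\varepsilon\ge H^{-1/2}$ with $H^{3/2}/\varepsilon$ evaluations, up to a factor $\exp(O((\log\log (dH))^2))$. It uses neither gradients nor convexity. We also prove that, in dimension $d\ge H^5$, no algorithm can improve on $H^{3/2}/\varepsilon$ by more than a power of $\log H$.

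## 1 Introduction

Consider a distribution $\Pi$ on $\mathbb R^d$ that is accessible only through its unnormalized importance weight $e^{-\Phi}$ with respect to $\Lambda=N(0,I)$. This is the situation in the latent space of a normalizing flow or a GAN, and in Bayesian problems with a Gaussian prior. The quality of the proposal is usually measured by a Kullback–Leibler divergence $H$. Importance sampling needs about $e^H$ evaluations of $\Phi$ (Chatterjee and Diaconis, 2018), so a few dozen nats already make it unusable.

The Ex$^2$MCMC algorithm of Lagutin et al. (2022) includes two remedies. Its proposals are correlated through a Gaussian latent variable, and a flow is trained to reduce $H$. The mixing rate of the trained sampler was left open. We study the question behind that one: once training has reached the loss $H$, how expensive is the remaining correction?

**Contributions** We prove three results.

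- About $H^{3/2}/\varepsilon$ evaluations suffice for smooth targets satisfying a log-Sobolev inequality (Theorem 1). The dimension enters only through a quasi-polynomial function of $\log d$.
- Both the exponent $3/2$ and the factor $1/\varepsilon$ are optimal among all adaptive randomized algorithms, even for strongly log-concave targets (Theorem 4).
- No fixed coupling of the proposals gives such a guarantee to the resampling kernel of Ex$^2$MCMC. At $H=\log^2d$, its cost per relaxation time can be $d^{1/2-o(1)}$ or more (Proposition 5).

## 2 Sampling with $H^{3/2}$ evaluations

### 2.1 From importance resampling to dependent proposals

Let $\Pi\propto e^{-\Phi}\Lambda$, and let $K,H\ge1$ be known. The cost of an algorithm is its worst-case number of evaluations of $\Phi$. The letters $c,C,C_0,\dots$ denote absolute constants.

**A1.** $\Phi$ is $C^2$, and $\|\nabla^2\Phi(x)\|\le K$ in operator norm for all $x$.

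**A2.** $\mathrm{KL}(\mu|\Pi)\le \frac K2\int|\nabla\log (d\mu/d\Pi)|^2d\mu$ for all $\mu$.

**A3.** $\min\{\mathrm{KL}(\Pi|\Lambda),\mathrm{KL}(\Lambda|\Pi)\}\le H$.

For a flow proposal, $\Pi$ is the target pulled back to the latent space, and A3 bounds either of the two usual training losses.

**Theorem 1.** *Assume A1–A3. Let $\varepsilon\in(0,1)$ and $L=\lceil C_0\log(2KdH/\varepsilon)\rceil$. There is an algorithm whose output is within total variation distance $\varepsilon$ of $\Pi$ and whose cost is at most*
$$K^9L^{C\log L}\left(\frac{H^{3/2}}{\varepsilon}+\frac H{\varepsilon^2}\right).$$

The proofs for this section are in Appendix A. The outer loop is the limit of Ex$^2$MCMC with dependent Gaussian proposals as their number tends to infinity.

> **Algorithm 1: Outer chain**
>
> **Input:** variances $\tau_1,\dots,\tau_{n+1}\in(0,1)$. **Output:** $\eta_{n+1}$.
>
> Draw $\eta_1\sim\Lambda$. For $k=1,\dots,n$:
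> 1. Draw $X_k$ from the law proportional to $e^{-\Phi}N(\sqrt{1-\tau_k}\,\eta_k,\tau_kI)$.
> 2. Draw $\eta_{k+1}\sim N(\sqrt{1-\tau_{k+1}}\,X_k,\tau_{k+1}I)$.

After rescaling, step 1 asks for a sample from $\Lambda_f\propto e^{-f}\Lambda$, where $f$ has a small Hessian but a variance of order $H$. The rest of the construction solves this problem.

**Proposition 2.** *Let $s=2^{-J}$ with $J\in\mathbb N$, let $\Sigma\ge1$, and let $L\ge C_1\log(2d\Sigma/s)$ be an integer with $s\Sigma\le L^{-C_1}$. Suppose that $\|\nabla^2f\|\le\beta:=L^{-6}$ and $1+\mathrm{Var}_\Lambda(f)^{1/2}\le\Sigma$. With $L^{C\log L}(\Sigma^2/s+1/s^2)$ evaluations of $f$, one can sample, up to total variation error $e^{-L/2}$, from a law within $W_2$ distance $CLs\Sigma$ of $\Lambda_f$.*

One should think of $\Sigma\approx\sqrt H$ and $s\approx\varepsilon/\sqrt H$.

### 2.2 From weights to noisy gradients

Write $g_r(x)=\mathbb Eg(x+\sqrt r\xi)$, where $\xi$ always denotes a standard Gaussian vector. Learning $\nabla g_r(x)$ takes about $d$ evaluations. A sampler, however, only needs this gradient after Gaussian noise has been added, and that sum is much cheaper. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector.

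**Lemma 3.** *Let $L\ge C$ be an integer. Suppose an oracle returns, at any $z$, an independent variable $\hat g(z)$ with mean $g(z)$, and that $\|\hat g(x+\sqrt r\xi)-g_r(x)\|_L\le M$ for a known $M$. Given $v>0$, put $n=L^C(1+M^2/(rv))$. With at most $n$ calls, one can sample $N(\nabla g_r(x),vI)$ up to total variation error $ne^{-L}$. Each query point has law $N(x,rI)$.*

Set $h=s^2$. The *descent* from a point $y$ is the recursion
$$X_s=y,\qquad X_{\rho-h}=X_\rho-h\nabla f_\rho(X_\rho)+\sqrt h\,\zeta_\rho,\qquad \rho=s,s-h,\dots,h,\tag{1}$$
with independent standard Gaussian $\zeta_\rho$. By Lemma 3 it costs about $\Sigma^2$ evaluations. Its endpoint approximates the law proportional to $e^{-f}N(y,sI)$.

It remains to sample the latent point $y$. Define
$$V=-\log (e^{-f})_s,\qquad \nu_{x,\delta}\propto e^{-V}N(x,\delta I).$$
The required law is $\nu_{0,1-s}$, which we sample by a Langevin diffusion. The gradient $\nabla V(y)$ is close to $\mathbb E\nabla f_h(X_h)$. Applying Lemma 3 directly at scale $h$ would cost $\Sigma^2/h\approx H^2/\varepsilon^2$ per unit time. The next step avoids this.

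### 2.3 Splitting the fine scales

For $j=1,\dots,J$, put
$$r_j=2^{-j}s,\qquad \delta_j=2^{j-1}s,\qquad \mu_j=2^{-j/2-1}.$$
Then $\delta_jr_j=s^2/2$ and $\mu_j^2=r_j/(4s)=s/(8\delta_j)$. We drop the index on $r_j$ and $\mu_j$ when $j$ is fixed.

*Slice $j$* consists of the steps of (1) with $r<\rho\le2r$. In this slice write $\zeta_\rho=\sqrt{1-\mu^2}\,\xi_\rho+\mu\xi'_\rho$. We draw $\xi_\rho$ ourselves and obtain the rest of each increment from Lemma 3. We then know both terms of $X_r=A+D$, where
$$A=X_{2r}+\sqrt{(1-\mu^2)r}\;\Xi,\qquad D=U+\mu\sqrt r\;\Xi',\qquad U=-h\sum_{r<\rho\le2r}\nabla f_\rho(X_\rho).$$
Here $\Xi,\Xi'$ are independent standard Gaussian vectors, independent of $X_{2r}$. Since $D$ contains little noise, it can be extrapolated. For $|u|\le1/2$, set
$$x(u)=A+\frac u\mu D,\quad \rho(u)=r(1+\mu^2-u^2),\quad F(u)=f_{\rho(u)}(x(u)),\quad G(u)=\nabla f_{\rho(u)}(x(u)).$$
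Then $G(\mu)=\nabla f_r(X_r)$ and $\mathbb E[G(0)\mid X_{2r}]=\nabla f_{2r}(X_{2r})$.

There are signed measures $\alpha_0,\alpha_j$ on $[-1/2,1/2]$, each with at most $L^2+2$ atoms, such that
$$\int p\,d\alpha_0=p'(0),\quad \int p\,d\alpha_j=p(\mu_j)-p(0),\quad \|\alpha_0\|\le 2L^2,\quad\|\alpha_j\|\le \pi L^2\mu_j$$
for all polynomials $p$ of degree at most $L^2$. Indeed, Bernstein's inequality for $t\mapsto p(\frac12\sin t)$ bounds the norms of these functionals, and the Hahn–Banach and Carathéodory theorems represent them.

Define $\kappa_j$ by $\int p\,d\kappa_j=p(\mu_j)-p(0)-\int p\,d\alpha_j$ for all continuous $p$. It annihilates polynomials of degree at most $L^2$, and it satisfies $\|\kappa_j\|\le CL^2$ and $\int|u|\,d|\kappa_j|\le CL^2\mu_j$. Put
$$G^{\rm lo}_j=\int G\,d\alpha_j,\qquad G^{\rm hi}_j=\int G\,d\kappa_j,\qquad R_j=\int F\,d\kappa_j.$$
Let $a_j(y)=\mathbb EG_j^{\rm lo}$ and $b_j(y)=\mathbb EG_j^{\rm hi}$ for a descent from $y$. Telescoping gives
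$$\mathbb E\nabla f_h(X_h)=\nabla f_s(y)+\sum_{j=1}^J\{a_j(y)+b_j(y)\}.\tag{2}$$

The two parts are cheap for different reasons. The coefficients of $G_j^{\rm lo}$ are of order $\mu_j$, which multiplies the cost in Lemma 3 by $\mu_j^2$. The vector $G^{\rm hi}_j$ is small and is almost the gradient of $R_j$ in $y$. It can therefore be obtained by applying Lemma 3 to $R_j$ at the much coarser scale $\delta_j$.

### 2.4 Dependent Gaussian proposals on several scales

To perturb $y$ at scale $\delta_j$, we draw a coarser latent variable
$$\eta\sim N\big(x+(1-\delta_j/\delta)(y-x),\ \delta_j(1-\delta_j/\delta)I\big)\tag{3}$$
and resample $y$ given $\eta$. If $y\sim\nu_{x,\delta}$, its conditional law is $\nu_{\eta,\delta_j}$, so the resampling is a recursive call.

> **Algorithm 2: Latent$(x,\delta)$**
>
> **Input:** $x\in\mathbb R^d$ and $\delta\in\{1-s,\delta_1,\dots,\delta_J\}$. **Output:** $Y_{2L\delta}$.
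>
> Put $m=2J+1$, draw $Y_0\sim N(x,\delta I)$, and simulate
> $$dY_t=-\frac{Y_t-x}\delta\,dt+\sum_{i=1}^m\Big(-v_i(t)\,dt+\sqrt{2/m}\;dB^i_t\Big).$$
> Call $j$ *active* if $\delta_j\le\delta^2$. Each $v_i$ is constant on consecutive time windows and is computed from the state $y$ at the start of the window:
>
> (a) one drift equals $\nabla f_s(y)$, with windows of length $h$;
>
> (b) for each active $j$, one drift equals $G^{\rm lo}_j$ for a fresh descent from $y$, with windows of length $\delta_j$;
>
> (c) for each active $j$, one drift equals $\mathbb E\nabla\Psi_j(\eta)$ with $\eta$ as in (3), with windows of length $\delta_j$. Here $\Psi_j(\eta)=\mathbb ER_j$ for a descent from Latent$(\eta,\delta_j)$.
>
> The remaining drifts are zero.

The drifts themselves are never computed. On each window, Lemma 3 produces the total increment of the $i$-th summand, and an independent Brownian bridge fills in the path. The sampler of Proposition 2 is Latent$(0,1-s)$ followed by one descent.

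### 2.5 Related Work

Algorithm 1 is a reparametrized proximal sampler (Lee et al., 2021; Chen et al., 2022). Its versions with finitely many proposals belong to the pCN family. Their dimension-free guarantees rest on Lipschitz or trace conditions (Hairer et al., 2014; Andrieu et al., 2024; Carigi et al., 2026). Gopi et al. (2022) sample convex Lipschitz tilts from function values. A1–A3 give no dimension-free control of these parameters: for the targets of Section 3, $\mathbb E|\nabla\Phi|^2$ is about $\sqrt{dH}$.

The preprint arXiv:2612.35381 finds the dimension-free cost of Gaussian tilting in a setting where the obstacle is locating a region of tiny Gaussian mass. Pozza and Zanella (2024) bound the gain from using multiple proposals. With gradient access, $d^{o(1)}$ queries suffice for well-conditioned targets (OpenAI, 2026; Guo et al., 2026), but a finite-difference gradient costs $d$ evaluations. We know of no published evaluation bound under A1–A3 that is polynomial in $H$ and subpolynomial in $d$.

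Several of our tools are borrowed. Lemma 3 combines Gaussian smoothing (Nesterov and Spokoiny, 2017) with the Poisson estimator (Beskos et al., 2006). We also use the Föllmer process (Lehec, 2013), multiple time steps (Tuckerman et al., 1992), the variance bound of Kipnis and Varadhan (1986), and the idea that Langevin noise hides gradient noise (Das et al., 2023). The lower bound uses a matrix inequality of Vybíral (2020) and a log-Sobolev bound on mutual information, as in Aras et al. (2019).

## 3 Lower bounds

**Theorem 4.** *There are constants $H_0,\varepsilon_0>0$ such that the following holds for $H\ge H_0$, $d\ge H^5$ and $H^{-1/2}\le\varepsilon\le\varepsilon_0$. Any randomized algorithm that samples, within total variation distance $\varepsilon$, every target with $\|\nabla^2\Phi\|\le1/2$ and $\mathrm{KL}(\Pi|\Lambda)\le H$ has cost at least*
$$\frac{H^{3/2}}{\varepsilon\log^5H}.$$

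These targets satisfy A1–A3 with $K=2$. Hence, for fixed $K\ge2$, $\varepsilon$ in this range, and $d\ge H^5$ polynomial in $H$, the optimal cost is $H^{3/2+o(1)}/\varepsilon$.

In the hard instances, $\Phi$ is a rapidly oscillating random field whose amplitude grows slightly in a hidden direction. The target moves in that direction, but individual evaluations say very little about it. The same field defeats a single layer of dependent proposals.

**Proposition 5.** *Let $H\ge H_0$ and $d\ge H^2$. Fix any joint law of $N$ proposals with marginals $\Lambda$. There is a target with $\|\nabla^2\Phi\|\le1/2$ and $\mathrm{KL}(\Pi|\Lambda)\le H$ for which the Ex$^2$MCMC kernel without rejuvenation has spectral gap at most $C(\sqrt{H\log d/d}+Ne^{-cH})$.*

Both statements are proved in Appendix B.

## 4 Conclusions

For smooth targets satisfying a log-Sobolev inequality, the training loss of a Gaussian or flow proposal controls the cost of correcting it, and the optimal exponent is $3/2$. We have not determined the optimal cost for $\varepsilon<H^{-1/2}$ or for all $d<H^5$. The dependence on $K$ and $L$ is not optimized, and the sampler is not meant to be practical in its present form.

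# Supplementary Material

## A Proofs of the results of Section 2

**Notations** Let $T_ug(z)=\mathbb Eg(uz+\sqrt{1-u^2}\,\xi)$. This operator multiplies the $k$-th Hermite component of $g$ by $u^k$. We use two standard inequalities:

- A locally Lipschitz function $g$ of a standard Gaussian vector satisfies $\|g-\mathbb Eg\|_p\le C\sqrt p\,\|\nabla g\|_p$ (Pisier, 1986).
- A2 implies Talagrand's inequality $W_2^2(\mu,\Pi)\le2K\,\mathrm{KL}(\mu|\Pi)$ (Otto and Villani, 2000).

Let $\sigma_r(x)$ be the standard deviation of $f(x+\sqrt r\xi)$. If $\|\nabla^2f\|\le\beta$, then
$$\sqrt r|\nabla f_r|\le\sigma_r,\quad r\|\nabla^2f_r\|_{\rm HS}\le\sqrt2\sigma_r,\quad \mathrm{Lip}(\sigma_r)\le\beta\sqrt r,\quad \mathbb E\sigma_r^2(x+\sqrt u\xi)\le\sigma^2_{r+u}(x).\tag{4}$$
The first two bounds are Bessel's inequality. The third is the Poincaré inequality for $f(x+\sqrt r\,\cdot)-f(x'+\sqrt r\,\cdot)$, and the last is the law of total variance.

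Put $S_\delta(x)=1+\|\sigma_s(x+\sqrt\delta\xi)\|_2$, a $\beta\sqrt s$-Lipschitz function. We have $J\le L$, and $L$ is large enough that $C\beta L^3\le1/2$ for every constant $C$ that occurs in this combination.

### A.1 Variance and relative entropy

**Lemma 6.** *Let $\|\nabla^2f\|\le b$ and $e^{-f}\in L^1(\Lambda)$. Put $\sigma^2=\mathrm{Var}_\Lambda f$ and $k=\mathrm{KL}(\Lambda_f|\Lambda)$.*

*(i) If $k<\infty$, then $|\sigma-\sqrt{2k}|\le b\sqrt{2k}$.*

*(ii) If $|\lambda|b<1$, then $\varphi(\lambda):=\log\mathbb E_\Lambda e^{-\lambda(f-\mathbb E_\Lambda f)}\le\lambda^2\sigma^2/(2-2|\lambda|b)$.*

*(iii) $\sigma^2\le2(1+b)\,\mathrm{KL}(\Lambda|\Lambda_f)$ and $\mathrm{KL}(\Lambda|\Lambda_f)\le(1+b)k$.*

*Proof.* Let $k<\infty$. The Föllmer process (Lehec, 2013) is $X_t=B_t-\int_0^tM_{t'}dt'$, where $B$ is an $\mathcal F_t$-Brownian motion and
$$X_1\sim\Lambda_f,\qquad M_t=\mathbb E[\nabla f(X_1)|\mathcal F_t],\qquad \mathbb E\int_0^1|M_t|^2dt=2k.$$
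By Itô's isometry, $\sigma^2=\mathbb E\int_0^1|\mathbb E[\nabla f(B_1)|\mathcal F_t]|^2dt$. Thus $|\sigma-\sqrt{2k}|\le b\|X_1-B_1\|_2\le b\sqrt{2k}$, which is (i).

We have $(\varphi(\lambda)/\lambda)'=\mathrm{KL}(\Lambda_{\lambda f}|\Lambda)/\lambda^2$. Apply (i) to $\lambda f$ and integrate. The upper bound gives (ii), and the lower bound gives $\mathrm{KL}(\Lambda|\Lambda_f)=\varphi(1)\ge\sigma^2/(2+2b)$. Finally, Taylor's formula at $X_1$ yields
$$\mathrm{KL}(\Lambda|\Lambda_f)+k=\mathbb E[f(B_1)-f(X_1)]\le2k+bk.\qquad\square$$

In the setting of Proposition 2, the Bernstein-type bound (ii) implies
$$\|f(x+\sqrt r\xi)-f_r(x)\|_L\le C\sqrt L\,(1+\sigma_r(x)),\qquad r\le1.\tag{5}$$

### A.2 Proof of Lemma 3

Let $w=\sqrt r\nabla g_r(x)$, so that $|w|\le M$. Given $\xi$, define
$$W=\int\hat g\big(x+\sqrt r(u\xi+\sqrt{1-u^2}\,\xi_u)\big)\,d\alpha_0(u),$$
with fresh Gaussian vectors $\xi_u$. Since $\alpha_0$ annihilates constants, $\|W\|_L\le2L^2M$. The Hermite expansion gives
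$$\|\mathbb E[W|\xi]-\langle w,\xi\rangle\|_2\le2L^22^{-L^2}M.$$
Put $\theta=1/(12L^3M)$, and let $\bar W$ be $\theta W$ clipped to $[-\frac1{2L},\frac1{2L}]$. Then $\mathbb E|\bar W-\theta W|\le e^{-L}$.

Draw $N\sim\mathrm{Poisson}(1)$ and reject $\xi$ if $N>L$. Otherwise accept it with probability $\frac12\prod_{i\le N}(1+\bar W_i)\in[\frac14,1]$, where the $\bar W_i$ are conditionally independent copies of $\bar W$.

Given $\xi$, the acceptance probability is $\frac12\exp\mathbb E[\bar W|\xi]+O(e^{-L})$. Since $\theta\langle w,\xi\rangle$ is Gaussian with variance at most $L^{-6}$, this differs from $\frac12e^{\theta\langle w,\xi\rangle}$ by $O(e^{-L})$ in $L^1$. Hence the first accepted point among $CL$ trials is within $Ce^{-L}$ of $N(\theta w,I)$.

Average $\lceil1/(\theta^2rv)\rceil$ such points, divide by $\theta\sqrt r$, and add Gaussian noise to reach variance $v$. All query points can be drawn in advance, and each has law $N(x,rI)$. $\square$

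### A.3 The descent

Put $G'_j=\int uG(u)\,d\kappa_j(u)$. For any variation $\partial$ of the starting point or of the Gaussian variables, the chain rule gives
$$\partial R_j=\langle G_j^{\rm hi},\partial A\rangle+\langle G'_j,\partial D/\mu\rangle.\tag{6}$$

**Lemma 7.** *Consider a descent from $y$, and put $S=S_0(y)$.*

*(i) The law of $X_0$ is within $W_2$ distance $CsS$ of the law proportional to $e^{-f}N(y,sI)$. Moreover, $|\nabla V(y)-\mathbb E\nabla f_h(X_h)|\le CsS$ and $|\nabla V(y)|\le 2S/\sqrt s$.*

*(ii) The vectors $X_0-y$, $A-y$ and $D/\mu$ are $Cs$-Lipschitz in $y$ and $C\sqrt s$-Lipschitz in the Gaussian variables. The last two are $C\sqrt r$-Lipschitz in the Gaussian variables of slice $j$.*

*(iii) The norms $\|\sigma_\rho(X_\rho)\|_L$ and $\|\sigma_{\rho(u)}(x(u))\|_L$ are at most $CS$. Moreover, $\|G_j^{\rm lo}\|_L\le CL^2S/\sqrt s$ and*
$$\|G_j^{\rm hi}\|_L+\|G'_j\|_L+\|\mathbb E[G_j^{\rm lo}|X_{2r}]\|_L\le C\beta L^2\sqrt r\,S.$$

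*Proof.* (i) Let $X^*_\rho$ be the Föllmer process from $y$ to the stated law, indexed by the remaining time $\rho\in[0,s]$. Drive (1) by its Brownian motion. The drift of $X^*$ is $-M_\rho$, where $M$ is a martingale starting at $\nabla V(y)$. Lemma 6(i) gives $\int_0^s\mathbb E|M_\rho|^2d\rho\le4S^2$. Comparing $X^*_0$ with the driftless continuation from $X^*_\rho$ yields
$$\|M_\rho-\nabla f_\rho(X^*_\rho)\|_2\le2\beta\sqrt\rho\,S.\tag{7}$$
The residuals $\int_{\rho-h}^\rho(M_{\rho'}-M_\rho)d\rho'$ are martingale differences with total second moment at most $4hS^2$. Thus $E=\max_\rho\|X_\rho-X_\rho^*\|_2$ satisfies
$$E\le2sS+2\beta s^{3/2}S+\beta sE,$$
so $E\le CsS$. The claims about $\nabla V$ follow from (7) at $\rho=h$ and at $\rho=s$.

(ii) Each step of (1) is $(1+\beta h)$-Lipschitz. Hence $X_\rho-y$ is $2\beta s$-Lipschitz in $y$, $2\sqrt s$-Lipschitz in all the noise, and $2\sqrt r$-Lipschitz in the noise of slice $j$. The Lipschitz constants of $U$ are at most $\beta r$ times those of $X_\rho$. It remains to note that $r/\mu=2\sqrt{rs}\le 2s$.

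(iii) Let $E'=\max_\rho\|\sigma_\rho(X_\rho)\|_L$. By (4), $X_\rho$ differs from an $N(y,(s-\rho)I)$ vector by at most $2\sqrt sE'$ in $\|\cdot\|_L$. By (4) and Pisier's inequality,
$$E'\le\sigma_s(y)+C\beta\sqrt L+2\beta sE'.$$
So $E'\le CS$ and $\|U\|_L\le C\sqrt rS$. Similarly, $x(u)$ differs from an $N(y,(s-\rho(u))I)$ vector by at most $C\sqrt sS$. This bounds $\sigma_{\rho(u)}(x(u))$ and, by (4), $G^{\rm lo}_j$.

Now let $G^\circ(u)=\nabla f_{\rho(u)}(A+u\sqrt r\,\Xi')$. Since $|G(u)-G^\circ(u)|\le\beta|uU|/\mu$, replacing $G$ by $G^\circ$ changes each of the three remaining norms by at most $C\beta L^2\sqrt rS$. The conditional mean $\mathbb E[G^\circ(u)|X_{2r}]=\nabla f_{2r}(X_{2r})$ does not depend on $u$, so $\alpha_j$ annihilates it.

Given $A$, we have $G^\circ(u)=T_ug(\Xi')$ for the $\beta\sqrt r$-Lipschitz map $g=\nabla f_{\mu^2r}(A+\sqrt r\,\cdot)$. Let $Z$ be $\int G^\circ d\kappa_j$ or $\int uG^\circ d\kappa_j$. The Hermite expansion and the contractivity of $T_u$ give
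$$\|Z\|_2\le CL^22^{-L^2}\beta\sqrt{rd},\qquad \|Z\|_{2L}\le CL^2\beta\sqrt{rdL}.$$
Therefore $\|Z\|_L\le\|Z\|_2^{1/L}\|Z\|_{2L}^{1-1/L}\le C\beta L^2\sqrt r$. $\square$

By (ii), $G_j^{\rm lo}$ and $G_j^{\rm hi}$ are $C\beta L^2$-Lipschitz in $y$. The same holds for $a_j$ and $b_j$.

### A.4 The latent diffusion

We first study an *ideal* version of Algorithm 2, defined by induction on $\delta$. It has exact Gaussian increments and one truncation. Write
$$\nabla\Psi_j(\eta)=\mathbb Eb_j(\mathrm{Latent}(\eta,\delta_j))+e_j(\eta),\tag{8}$$
where both sides refer to the ideal version. In drift (c), replace $e_j$ by $e_j\mathbf 1\{|e_j|\le\beta\sqrt{\delta_j}\}$.

Let $I_t[Z]=\int_0^te^{-(t-t')/\delta}Z_{t'}dt'$. Then
$$Y_t=Y_t^\circ-\sum_iI_t[v_i],\tag{9}$$
where $Y^\circ$ is a stationary Ornstein–Uhlenbeck process with marginal $N(x,\delta I)$. Each $Y_t$ is a function of $x$ and finitely many standard Gaussian variables.

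**Lemma 8.** *(i) $Y_t-x$ is $\delta$-Lipschitz in $x$ and $2\sqrt\delta$-Lipschitz in the Gaussian variables.*

*(ii) $\|S_0(Y_t)\|_L\le3S_\delta(x)$. If $j$ is active and $\eta$ is drawn from (3) with $y=Y_t$, then $\|S_{\delta_j}(\eta)\|_L\le3S_\delta(x)$.*

*(iii) If $\delta=\delta_j$, then $|e_j(x)|\le C\beta L^2\sqrt{\delta_j}\,sS_{\delta_j}(x)$.*

*Proof.* We argue by induction on $\delta$. The variance in (3) is at least $\delta_j/3$, so the average of the truncated $e_j$ is $C\beta$-Lipschitz in $y$. By (8) and the induction hypothesis, every drift is therefore $C\beta L^2$-Lipschitz in $y$. Drift (b) is also $C\beta L^2$-Lipschitz in its own noise.

Let $\lambda_1,\lambda_2$ be the suprema over $t$ of the two Lipschitz constants in (i). By (9),
$$\lambda_1\le C\beta L^3\delta(1+\lambda_1),\qquad \lambda_2\le\sqrt\delta+C\beta L^3\delta(1+\lambda_2).$$
This proves (i).

Let $E=\sup_t\|Y_t-Y_t^\circ\|_L$. If $y=Y^\circ_t$ in (3), then $\eta\sim N(x,(\delta-\delta_j)I)$. By Pisier's inequality, both norms in (ii) are thus at most $2S_\delta(x)+\beta\sqrt sE$. By (4), Lemma 7(iii) and induction, each $\|v_i\|_L$ is at most $CL^2/\sqrt s$ times this quantity. Hence
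$$E\le CL^3\big(S_\delta(x)/\sqrt s+\beta E\big).$$
It follows that $\beta\sqrt sE\le S_\delta(x)$, which proves (ii).

For (iii), differentiate $\Psi_j$ under the expectation. By (6), Lemma 7(ii), part (i) and $s\le\delta_j$,
$$|e_j(x)|\le C\delta_j\,\mathbb E(|G_j^{\rm hi}|+|G_j'|)\le C\beta L^2\delta_j\sqrt{r_j}\,S_{\delta_j}(x).$$
Now use $\delta_jr_j=s^2/2$. $\square$

The next lemma controls time averages.

**Lemma 9.** *Let $Y^*$ be the stationary Langevin diffusion for $\nu=\nu_{x,\delta}$, and let $g\in L^2(\nu;\mathbb R^d)$.*

*(i) If $\tau\le\delta$ and $\lfloor t\rfloor$ is the last multiple of $\tau$ not exceeding $t$, then*
$$\|I_t[g(Y^*_{\lfloor\cdot\rfloor})-g(Y^*)]\|_2\le C\sqrt{\delta\tau}\,\|g(Y^*_\tau)-g(Y^*_0)\|_2.$$

*(ii) If each coordinate satisfies $\nu(g_k\phi)^2\le c_k\,\nu(|\nabla\phi|^2)$ for all $\phi$, then $\|I_t[g(Y^*)]\|_2^2\le\delta\sum_kc_k$.*

*Proof.* By the spectral theorem, the function $t\mapsto\mathbb Eg_k(Y^*_0)g_k(Y^*_t)$ is a mixture of exponentials $e^{-\lambda|t|}$. It suffices to treat a single $\lambda$.

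(i) Put $q=1-e^{-\lambda\tau}$, so that the squared increment on the right is $2q$. Let $E_n$ be the contribution of window $n$, and let $w_n$ be the largest exponential weight in that window. Direct computation gives
$$\mathbb EE_n^2\le2\tau^2w_n^2q,\qquad |\mathbb EE_nE_l|\le\tau^2w_nw_l\,q^2(1-q)^{l-n-1}\quad(n<l).$$
The total is at most $4\tau^2q\sum_nw_n^2\le C\delta\tau q$.

(ii) A single $\lambda$ contributes at most $\delta/\lambda$. The hypothesis says that the spectral measure of $g_k$ integrates $1/\lambda$ to at most $c_k$. $\square$

**Lemma 10.** *The ideal output of Latent$(x,\delta)$ is within $W_2$ distance $C_*LsS_\delta(x)$ of $\nu_{x,\delta}$, for an absolute constant $C_*$.*

*Proof.* Put $S=S_\delta(x)$ and $\nu=\nu_{x,\delta}$, and argue by induction on $\delta$.

*Step 1: moments under $\nu$.* The Gaussian log-Sobolev and Talagrand inequalities, with Lemma 7(i), give
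$$W_2(\nu,N(x,\delta I))\le\delta\|\nabla V\|_{L^2(\nu)}\le2\|S_0\|_{L^2(\nu)}/\sqrt s.$$
Since $S_0$ is $\beta\sqrt s$-Lipschitz, $\|S_0\|_{L^2(\nu)}\le2S$, and the distance above is at most $4S/\sqrt s$. Likewise, $\|S_{\delta_j}(\eta)\|_2\le2S$ when $y\sim\nu$ in (3).

*Step 2: removing the noise of drift (b).* Fix one window of this drift. Condition on the past and on $X_{2r}$, and put
$$M=\sqrt{m\delta_j/2}\,\big(G^{\rm lo}_j-\mathbb E[G^{\rm lo}_j|X_{2r}]\big).$$
By Lemma 7(ii), $M$ is a centered $\theta$-Lipschitz function of the noise of slice $j$, with $\theta=C\beta L^3\mu s$. By Lemmas 7(iii) and 8(ii), its unconditional second moment is at most $CL^5S^2/\mu^2$.

Let $M'$ be a conditionally independent copy of $M$. Conditionally, Gaussian concentration gives
$$1+\chi^2(\mathrm{Law}(\xi-M)|\Lambda)=\mathbb Ee^{\langle M,M'\rangle}\le\mathbb Ee^{\theta^2|M|^2/2}\le e^{C\theta^2(\mathbb E|M|^2+\theta^2)}.$$
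By Talagrand's inequality, $\xi-M$ can be coupled with a standard Gaussian vector. The difference is centered, and its unconditional second moment is at most $C\beta^2L^{11}s^2S^2\le s^2S^2$. The increment of this summand over the window can therefore be written as
$$-\delta_jG^{\rm lo}_j+\sqrt{2/m}\,\Delta B=-\delta_ja_j(y)+\sqrt{2/m}\,\Delta B^*+N.$$
Here $\Delta B^*\sim N(0,\delta_jI)$ is independent of the past, $N$ is centered given the past, and Lemma 7(iii) gives
$$\mathbb E|N|^2\le C(\delta_j^2r_j+\delta_js^2)S^2\le C\delta_js^2S^2.$$

Make this replacement in all windows, ordered by their starting times, and keep the same bridges. The new increments define independent Brownian motions. The variables $N$ are orthogonal, so for each $j$ they contribute at most $CsS$ to $Y_t$ in $L^2$.

Let $Y^*$ be the stationary diffusion for $\nu$ driven by the new Brownian motions, with $Y_0^*$ optimally coupled to $Y_0$.

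*Step 3: the drifts along $Y^*$.* We evaluate all drifts along $Y^*$, with (b) replaced by $a_j$, and compare their total $I_t$ with $I_t[\nabla V(Y^*)]$ in $L^2$. By Lemma 7(iii), $a_j$ and $b_j$ have $L^2(\nu)$ norms at most $\sqrt{r_j}S$. There are five errors.

1. Replacing $\nabla V$ by the right side of (2) costs $CsS$, by Lemma 7(i).
2. Omitting an inactive $j$ costs $2\delta\sqrt{r_j}S\le2\sqrt{\delta_jr_j}\,S\le 2sS$.
3. Put $\bar b_j(y)=\mathbb E\,\nu_{\eta,\delta_j}(b_j)$, with $\eta$ as in (3). By (8), Lemma 8(iii) and induction, replacing drift (c) by $\bar b_j$ costs $C(1+\beta L^3C_*)sS$.
4. By Lemma 9(i), freezing $a_j+\bar b_j$ on its windows costs $C\sqrt{\delta_jr_j}\,S\le CsS$. For drift (a), reversibility and (4) give
$$\|\nabla f_s(Y^*_h)-\nabla f_s(Y^*_0)\|_2^2\le2h\,\nu(\|\nabla^2f_s\|^2_{\rm HS})\le CS^2,$$
so freezing it costs $C\sqrt hS=CsS$.
5. The Brascamp–Lieb inequality gives $\nabla^2V\succeq-2\beta I$, so $\nu_{\eta,\delta_j}$ has Poincaré constant at most $2\delta_j$. For each coordinate $k$,
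$$\nu\big((b_j-\bar b_j)_k\,\phi\big)^2=\big(\mathbb E\,\mathrm{Cov}(b_{j,k},\phi\mid\eta)\big)^2\le2\delta_j\,\nu(b_{j,k}^2)\,\nu(|\nabla\phi|^2).$$
By Lemma 9(ii), replacing $\bar b_j$ by $b_j$ costs $CsS$.

Together with Step 2, these errors sum to at most $\mathcal E=CL(1+\beta L^3C_*)sS$.

*Step 4: stability.* Put $E(t)=\|Y_t-Y_t^*\|_2$, and let $\lfloor\cdot\rfloor_i$ refer to the windows of drift $i$. Since the drifts are Lipschitz,
$$E(t)\le e^{-t/\delta}E(0)+C\beta L^2\sum_iI_t[E(\lfloor\cdot\rfloor_i)]+\mathcal E.$$
All windows have length at most $\delta$. Thus $q=\sup_tE(t)/(e^{-t/(2\delta)}E(0)+\mathcal E)$ satisfies $q\le1+C\beta L^3q$, and $q\le2$. Consequently
$$E(2L\delta)\le8e^{-L}S/\sqrt s+2\mathcal E.$$
This closes the induction when $C_*$ is a sufficiently large constant. $\square$

### A.5 Proof of Proposition 2

We have $S_{1-s}(0)\le\Sigma$. By Lemma 10 and Lemma 7(i)–(ii), the ideal sampler is within $W_2$ distance $CLs\Sigma$ of $\Lambda_f$. It remains to implement it.

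Each call of Latent$(x,\delta)$ receives a bound $\Sigma$ for $S_\delta(x)$ and passes $C\Sigma$ to its subcalls. Along a chain of subcalls, $\delta$ starts at $1/2$ or less, is at most the square of its previous value, and stays at least $s$. The depth is therefore at most $2+\log_2L$. For $C_1$ large, every call has $s\Sigma\le L^{-3}$.

Put $\Gamma=\Sigma^2/s+1/s^2$. By Lemmas 7(iii) and 8(ii) and Markov's inequality, each bound of the form $\sigma_\rho\le C\Sigma$ or $S_{\delta_j}\le C\Sigma$ used below fails with probability at most $Ce^{-L}$ along the ideal process. The same holds for the conditional $\|\cdot\|_L$ norms of these quantities. For evaluations of $f$, the hypothesis of Lemma 3 then follows from (5).

*Descent.* Apply Lemma 3 with $v=1/h$ outside slice $j$ and with $v=\mu_j^2/h$ inside it. The cost is $L^C(1/s+\Sigma^2/\mu_j^2)\le L^C\delta_j\Gamma$.

*Drift (a).* Take $v=2/(mh)$. One window costs $L^C(1+\Sigma^2h/s)=L^Ch\Gamma$.

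*Drift (b).* After a descent, apply Lemma 3 at each atom of $\alpha_j$, with $v=2/(m\delta_j\|\alpha_j\|^2)$. Form the linear combination and add noise to reach variance $2/(m\delta_j)$. This costs $L^C(1+\Sigma^2\mu_j^2\delta_j/r_j)\le L^C\delta_j\Gamma$.

*Drift (c).* The oracle for $\Psi_j(\eta)$ runs Latent$(\eta,\delta_j)$ and a descent. It then estimates each $F(u)$ in $R_j$ by an average of $\lceil\Sigma^2\rceil$ evaluations. Call the result $\hat R_j$. It is unbiased, and (5) with the Marcinkiewicz–Zygmund inequality gives $\|\hat R_j-R_j\|_L\le CL^3$.

Fix $y$ and draw $\eta$ from (3). By Lemmas 7(ii) and 8(i), $A$ and $D/\mu$ are $C\sqrt{\delta_j}$-Lipschitz in all the Gaussian variables involved. Hence (6), Lemma 7(iii) and Pisier's inequality give
$$\|R_j-\mathbb ER_j\|_L\le C\sqrt{L\delta_j}\;\beta L^2\sqrt{r_j}\,\Sigma\le1.$$
Lemma 3 with $v=2/(m\delta_j)$ thus needs only $L^C$ oracle calls per window.

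This procedure produces the untruncated drift. However, Lemma 8(iii) gives $\|e_j(\eta)\|_L\le\beta\sqrt{\delta_j}/e$, so the truncation changes the law of the increment by at most $Ce^{-L}$. Each oracle call is made at a point with law (3), so the subcalls can be implemented recursively.

*Total.* Each drift has at most $CL\delta/\tau$ windows, where $\tau$ is its window length. Therefore
$$\frac{\mathrm{cost}(\delta,\Sigma)}\delta\le L^C\Big(\Gamma+\max_{j\text{ active}}\frac{\mathrm{cost}(\delta_j,C\Sigma)}{\delta_j}\Big).$$
The depth bound gives a total cost of $L^{C\log L}\Gamma$. Couple the implemented and ideal processes one use of Lemma 3 at a time. They differ with probability at most $L^{C\log L}\Gamma e^{-L}\le e^{-L/2}$. $\square$

### A.6 Proof of Theorem 1

Take $n_0=\lceil K^2L/\beta\rceil$, $n=n_0+L$ and $\tau_k=(\beta/K)2^{-(k-n_0)_+}$. By Lemma 6(iii),
$$\mathrm{KL}(\Lambda|\Pi)\le2KH,\qquad \mathrm{Var}_\Lambda\Phi\le8K^2H.$$
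Let $\Pi_k$ be the law of $\sqrt{1-\tau_k}X+\sqrt{\tau_k}\xi$ for $X\sim\Pi$. It also satisfies A2.

*The exact chain.* Under A2, one step of the proximal sampler with step size $t$ divides the relative entropy by at least $(1+t/K)^2$ (Chen et al., 2022, Theorem 3). Here the chain starts from $X_0\sim\Lambda$ and has $t=\tau_k/(1-\tau_k)$. Hence $\mathrm{KL}(\mathrm{Law}(\eta_{n+1})|\Pi_{n+1})\le2KHe^{-L}$. Moreover,
$$\nabla\log\frac{d\Pi_k}{d\Pi}(\eta)=\nabla\Phi(\eta)-\sqrt{1-\tau_k}\;\mathbb E[\nabla\Phi(X)|\eta].$$
Talagrand's inequality gives $\mathbb E|X|^2\le2d+8K^2H$, and integration by parts gives $\mathbb E|X+\nabla\Phi(X)|^2\le2Kd$. By A1 and A2, $\mathrm{KL}(\Pi_{n+1}|\Pi)\le2^{-L}(2KdH)^C$. By Pinsker's inequality, the exact output is within $\varepsilon/2$ of $\Pi$.

*Local variances.* Let $g(\eta)$ be the standard deviation under $\Lambda$ of $f=\Phi(\sqrt{1-\tau_k}\eta+\sqrt{\tau_k}\,\cdot)$. Note that $\|\nabla^2f\|\le\beta$. By (4) applied to $\Phi$, the function $g$ is $\sqrt K$-Lipschitz and $\Lambda(g^2)\le8K^2H$. Talagrand's inequality and Herbst's concentration bound give
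$$\Pi_k\big(g>CK^{3/2}\sqrt H+t\big)\le e^{-t^2/(2K^2)}.$$
For $\theta=1/(2K)$, Lemma 6(ii) gives $\int(d\Lambda/d\Pi)^\theta d\Lambda\le e^{3H}$. By data processing and Hölder's inequality, every set $B$ satisfies
$$\mathbb P(\eta_k\in B)\le\big(e^{3H}\Pi_k(B)^\theta\big)^{1/(1+\theta)}.$$
Thus, for $\Sigma^2=CK^3(H+L)$, we have $1+g(\eta_k)\le\Sigma$ except with probability $e^{-L}$.

*Implementation.* Use Proposition 2 in step 1 of Algorithm 1. Since $\tau_k\le2\tau_{k+1}$, step 2 turns the Wasserstein error into a total variation error of at most $CLs\Sigma$. The implemented and exact chains $(\eta_k)$ therefore differ by at most $Cn(Ls\Sigma+e^{-L/2})$.

This is at most $\varepsilon/2$ for a dyadic $s$ of order $\varepsilon/(K^2L^C\Sigma)$. For $C_0$ large, the conditions of Proposition 2 hold. The cost $nL^{C\log L}(\Sigma^2/s+1/s^2)$ is then bounded as stated. $\square$

## B Proofs of the results of Section 3

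The notation of this appendix is independent of Appendix A.

### B.1 The random targets

Let $F_0,F_1,\dots$ be independent centered Gaussian fields on $\mathbb R^d$ with covariance $e^{-|z-z'|^2/2}$. Put
$$q_j=15\cdot16^{-j-1},\qquad F(z)=\sum_{j\ge0}\sqrt{q_j}\,F_j(2^{j/2}z).$$
The spectral measure of $F$ is $p=\sum_jq_jp_j$, where $p_j=N(0,2^jI)$. Its covariance $k$ satisfies $k(0)=1$ and $0\le k(z)\le e^{-|z|^2/2}$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth, positive, nondecreasing $a$, equal to $e^u$ on $[-1,1]$ and constant on each side of $[-2,2]$. For $A$ large, $d\ge A^4$, $\ell^2=C_2A\sqrt{d\log d}$, $0\le\theta\le1/\ell$ and $\mathbf e\in\mathbb R^d$, set
$$\Phi(x)=\alpha(x)F(x/\ell),\qquad\alpha(x)=A\,\chi(|x|/\sqrt d)\,a(\theta\langle\mathbf e,x\rangle).$$
Let $Z(B)=\int_Be^{-\Phi}d\Lambda$. Its mean over $F$ is $\bar Z(B)=\int_Be^{\alpha^2/2}d\Lambda$.

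**Lemma 11.** *Fix $|\mathbf e|\le2$ and a Borel set $B$. With probability at least $1-e^{-c\sqrt A}$,*
$$\|\nabla^2\Phi\|\le\tfrac12,\qquad\mathrm{KL}(\Pi|\Lambda)\le2\Lambda(\Phi^2),\qquad|Z(B)-\bar Z(B)|\le e^{-c\sqrt A}\bar Z(\mathbb R^d).$$

*Proof.* The directional derivatives of $F_j$ of order at most two have bounded variance and are Lipschitz in $L^2$ in the point and the unit direction. Dudley's bound and Borell's inequality therefore bound them by $C\sqrt{d(j+\log d)}$ on the ball of radius $3\cdot2^{j/2}\sqrt d$, except with probability $Ce^{-d(j+1)}$.

Since $2^j\sqrt{q_j}\le2^{-j}$, the field $F$ and its first two derivatives are at most $C\sqrt{d\log d}$ in norm on the ball of radius $3\sqrt d$. Derivatives of $\alpha$ of order $i\le2$ are at most $CA\ell^{-i}$. Hence $\|\nabla^2\Phi\|\le C/C_2\le1/2$, and Lemma 6(i) gives the entropy bound.

Independent $x,x'\sim\Lambda$ satisfy $|x-x'|^2\ge d$ except with probability $e^{-cd}$. Therefore
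$$\mathrm{Var}\,Z(B)\le\bar Z(\mathbb R^d)^2\big(\exp(CA^2e^{-d/(2\ell^2)})-1\big)+e^{CA^2-cd}.$$
As $d/\ell^2\ge\sqrt A$ and $\bar Z(\mathbb R^d)\ge1$, Chebyshev's inequality completes the proof. $\square$

### B.2 Information in adaptive evaluations

**Lemma 12.** *Suppose that a deterministic algorithm adaptively chooses distinct points $z_1,\dots,z_Q$ with $|z_i|\le R$, and observes $y_i=e^{\langle u,z_i\rangle}F(z_i)$. Let $P_u$ be the density of $y=(y_1,\dots,y_Q)$. Then*
$$\mathbb E|\nabla_u\log P_u(y)|^2\le2QR^2+CQ^2\log(2Q).$$

*Proof.* Apply Gram–Schmidt in $L^2(p)$ to the functions $\psi_l(\omega)=e^{\mathrm i\langle\omega,z_l\rangle}$. This gives orthonormal functions $\phi_i=\sum_{l\le i}c_{il}\psi_l$, with real coefficients determined by $y_1,\dots,y_{i-1}$. The innovations
$$\xi_i=\sum_{l\le i}c_{il}e^{-\langle u,z_l\rangle}y_l$$
are independent standard normal variables, and $P_u(y)=\prod_ic_{ii}e^{-\langle u,z_i\rangle-\xi_i^2/2}/\sqrt{2\pi}$. Thus
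$$\nabla_u\log P_u=\sum_i\{(\xi_i^2-1)z_i+\xi_im_i\},\qquad m_i=\sum_{l<i}c_{il}(z_l-z_i)F(z_l).$$
Since $z_i$ and $m_i$ are predictable, the second moment equals $\sum_i\mathbb E(2|z_i|^2+|m_i|^2)$. It suffices to show that $|m_i|^2\le C\log(2Q)\sum_{l<i}\xi_l^2$.

Let $g=\sum_{l<i}\xi_l\phi_l$, so that $\langle\psi_l,g\rangle=F(z_l)$ for $l<i$. Fix a unit vector $v$, and put $D=-\mathrm i\partial_v-\langle v,z_i\rangle$. Then $\langle v,m_i\rangle=\langle D\phi_i,g\rangle$. On the other hand, $\langle\phi_i,Dg\rangle=0$, because $Dg$ lies in the span of $\psi_1,\dots,\psi_{i-1}$. Subtracting gives
$$\langle v,m_i\rangle=-\mathrm i\int\partial_v(\phi_i\bar g)\,dp.$$
Integration by parts under each $p_j$ and the Cauchy–Schwarz inequality yield
$$\langle v,m_i\rangle^2\le\sum_jq_j\int\zeta_j^2|g|^2dp_j,\qquad\zeta_j=2^{-j/2}\langle v,\omega\rangle.\tag{10}$$

For any centered Gaussian vector $\omega'$, we claim that
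$$|g(\omega)|^2\le Q\,\mathbb E|g(\omega+\omega')|^2.\tag{11}$$
This is a form of the inequality of Vybíral (2020). The matrix $(\mathbb Ee^{\mathrm i\langle\omega',z_l-z_{l'}\rangle})_{l,l'}$ is the entrywise square of the Gram matrix of some unit vectors $w_l\in\mathbb R^Q$. Its quadratic form at $(\gamma_l)$ is therefore $\|\sum_l\gamma_lw_lw_l^\top\|_{\rm HS}^2$. Comparison with the trace shows that this is at least $|\sum_l\gamma_l|^2/Q$, which proves (11).

We have $e^{\zeta_j^2/4}p_j=\sqrt2\,N(0,2^j(I+vv^\top))$. Apply (11) with covariance $2^j(I-vv^\top)$ to obtain
$$\int e^{\zeta_j^2/4}|g|^2dp_j\le\sqrt2\,Q\int|g|^2dp_{j+1}.$$
Finally, $\zeta^2\le4\log Q+4e^{\zeta^2/4}/Q$ and $q_j=16q_{j+1}$. The right side of (10) is thus at most $C\log(2Q)\|g\|^2_{L^2(p)}$, as required. $\square$

### B.3 Proof of Theorem 4

Put $l=\log H$, $A^2=H/l^2$, $t=2\varepsilon/c_0$ and $\theta=t/A^2$. The absolute constant $c_0\le1$ is fixed below, and $\varepsilon_0=c_0/2$, so that $H^{-1/2}\le t\le1$. Since $\Phi$ may ignore extra coordinates, we can take
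$$d=\lfloor A^6/(t^4l^2)\rfloor\le H^5.$$
For large $H$, we have $d\ge A^4$, $\theta\ell\le1$ and $\ell^2/d\le Ct^2l^{3/2}/A^2$.

Draw $\mathbf e\sim N(0,I/d)$ independently of $F$. Suppose that an algorithm of cost $Q\le H^{3/2}/(\varepsilon l^5)$ has accuracy $\varepsilon$, and let $\hat X$ be its output. The $o(\cdot)$ terms below refer to $H\to\infty$ and are uniform in $\varepsilon$.

*The target is biased toward $\mathbf e$.* Gaussian moment bounds give $\|\Lambda(\Phi^2)\|_l\le CA^2l$. Together with Lemma 11, this shows that, except with probability $O(1/H)$, the target belongs to the stated class and $\frac12\le|\mathbf e|\le2$.

Let $B_\pm=\{x:\pm\langle\mathbf e,x\rangle>0\}$. The function $g(u)=A^2(a(\theta u)^2-1)/2$ is nondecreasing, with $g(0)=0$ and $g(1)\ge t$. The cutoff $\chi$ changes $\bar Z$ by at most $e^{CA^2-cd}$. Up to this error,
$$\bar Z(B_-)\le\tfrac12e^{A^2/2},\qquad\bar Z(B_+)\ge(\tfrac12+ct)e^{A^2/2}.$$
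By Lemma 11, there is an absolute $c_0\in(0,1]$ such that $\Pi(B_+)\ge\frac12+c_0t$, except with probability $O(1/H)$. Since $\varepsilon=c_0t/2$,
$$\mathbb P(\langle\mathbf e,\hat X\rangle>0)\ge\tfrac12+c_0t/2-o(t).\tag{12}$$

*The algorithm is not.* Queries with $|x|>3\sqrt d$ return zero, so we may assume that there are exactly $Q$ distinct queries, all inside this ball. Consider the modified oracle in which $a(u)$ is replaced by $e^u$. Conditionally on the algorithm's random seed, Lemma 12 applies with $u=\theta\ell\mathbf e$ and $R=3\sqrt d/\ell$.

Apply the log-Sobolev inequality of the Gaussian prior of $u$ to its posterior. This bounds the mutual information between $\mathbf e$ and the transcript by
$$\frac{\theta^2\ell^2}{2d}\,\mathbb E|\nabla_u\log P_u|^2\le Ct^2\Big(\frac Q{A^4}+\frac{Q^2t^2l^{5/2}}{A^6}\Big)\le\frac{Ct^2}l.$$
By Pinsker's inequality, their joint law is within $o(t)$ of the product of its marginals.

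Under the product law, $\mathbb P(\langle\mathbf e,\hat X\rangle>0)\le\frac12$. Under the same law, some query has $|\theta\langle\mathbf e,x_i\rangle|>1$ with probability at most $2Qe^{-1/(18\theta^2)}=o(t)$. If no query does, the two oracles give identical answers. Hence, for the true oracle, $\mathbb P(\langle\mathbf e,\hat X\rangle>0)\le\frac12+o(t)$. This contradicts (12). $\square$

### B.4 Proof of Proposition 5

Take $\theta=0$ and $A^2=H/20$. Let $X^{1:N}$ have the given joint law, and put $w_i=e^{-\Phi(X^i)}$ and $Z=Z(\mathbb R^d)$. The kernel is reversible, and two consecutive stationary states $X,X'$ satisfy
$$\mathbb E\,\phi(X,X')=\frac1{NZ}\sum_{i,j}\mathbb E\Big[\frac{w_iw_j}{\sum_lw_l}\,\phi(X^i,X^j)\Big].$$
Therefore $\mathbb E|X-X'|^2\le\ell^2+W/(NZ)$, where
$$W=\sum_{i\ne j}\mathbb E\big[\sqrt{w_iw_j}\,|X^i-X^j|^2\,\mathbf 1\{|X^i-X^j|>\ell\}\big].$$
At distances greater than $\ell$, the correlation of $\Phi$ is at most $2/3$. The mean of $\sqrt{w_iw_j}$ over $F$ is then at most $e^{5A^2/12}$, so the mean of $W$ is at most $4dN^2e^{5A^2/12}$.

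By Lemma 11 and Markov's inequality, some realization of $F$ satisfies
$$\|\nabla^2\Phi\|\le\tfrac12,\qquad\mathrm{KL}(\Pi|\Lambda)\le H,\qquad Z\ge\tfrac14e^{A^2/2},\qquad W\le40dN^2e^{5A^2/12}.$$
The Cramér–Rao inequality gives $\mathrm{tr}\,\mathrm{Cov}(\Pi)\ge2d/3$. Using the $d$ coordinates as test functions, the spectral gap is at most
$$\frac{3}{4d}\,\mathbb E|X-X'|^2\le C\big(\ell^2/d+Ne^{-A^2/12}\big).\qquad\square$$
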